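# An elementary proof of topological period counting for reparameterized periodic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function is observed over $N$ periods, after an unknown change of time and with additive noise. Bonis, Chazal, Michel and Reise showed that, for a non-degenerate function and small noise, $N$ is the greatest common divisor of the cluster sizes in the persistence diagram of the observation. Their proof combines a decomposition of persistence modules with the bottleneck stability theorem. We give a proof that uses neither. Computing deaths on the real line makes the noiseless case immediate, and the noise is handled by one counting argument on intervals. The conclusion holds on a larger range of parameters, and the guarantees for Gaussian noise and for odometry follow.

## 1 Introduction

Let $f:\mathbb R\to\mathbb R$ be continuous and one-periodic, with finitely many local extrema per period. Let $\gamma:[0,1]\to[0,N]$ be an increasing bijection, where $N\in\mathbb N^*$, and let $W:[0,1]\to\mathbb R$ be continuous. Only the function

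$$S=f\circ\gamma+W$$

is observed, and it may have infinitely many local extrema. Bonis, Chazal, Michel and Reise (2022), cited below as BCMR, study two questions.

**Problem 1.** Recover the integer $N$ from $S$.

**Problem 2 (Odometry).** Select $N$ times such that $\gamma$ advances by approximately one from each to the next.

Their main result is that an estimator built from the persistence diagram of $S$ solves Problem 1 exactly when $\|W\|_\infty<\epsilon$ and $2\epsilon<\tau<\delta/3$ (BCMR, Proposition 5, with Propositions 1 and 2). Here $f$ is assumed non-degenerate, $\tau$ is the scale of the estimator, and $\delta$ is the separation of the diagram of $f$. These terms are defined in Sections 3 and 4.

### 1.1 Related literature

The proof of BCMR has two main ingredients. The first is that repeating a period $N$ times multiplies the diagram by $N$. They split a persistence module along an $N$-fold cover of the circle, and count separately the classes that die at the maximum. Reise et al. (2023, Lemma 2.2) obtain an interval version by cutting at global maxima and adding rectangle measures. Edelsbrunner and Heiss (2024) study changes of the period lattice for merge trees in any dimension.

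The second ingredient is the bottleneck stability theorem (Cohen-Steiner et al., 2007), in the form that covers continuous functions (Chazal et al., 2016). In those works it is derived from a *box lemma*, proved by linear algebra, followed by interpolation and a limiting argument. Skraba and Turner (2021) give an elementary proof by interpolation for finite complexes. In degree zero, d'Amico et al. (2010) count components to control sufficiently small perturbations, and then follow a path of functions. That the box lemma alone suffices for separated diagrams is the idea of the "easy bijection lemma" of Cohen-Steiner et al. (2007).

Our formula for the death of a minimum is the elder rule (see Curry, 2018; Perez, 2020), written as in the definition of topographic prominence. Rychlik (1987) describes rainflow cycles in a similar way, one extremum at a time.

### 1.2 Contributions

We replace both ingredients by direct arguments.

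In Section 2, we apply the elder rule on the line rather than on the circle. Ties can then be broken in a translation-invariant way, and the global minimum needs no special treatment. Homogeneity (Proposition 2) follows from the definition.

In Section 4, we prove the degree-zero box lemma (Lemma 4) by taking the lowest points of $k+1$ intervals and discarding the lowest of them. The inequality is classical, but we have not found this proof in the literature. The main result (Proposition 3) then follows from a comparison of balls, which we adapt from Lemma 6 of BCMR. Its proof involves no homology, matching, interpolation or approximation, and it covers the larger range $2\epsilon<\tau<\delta-2\epsilon$.

Propositions 5 and 6 recover the two applications in BCMR. They are not needed for the main result.

## 2 Topological descriptors of periodic functions

As in BCMR, diagrams are taken in degree zero on the circle, and the last component dies at the maximum of the function. The sublevel sets of $S$ are thus read in $[0,1]$ with its endpoints identified. This amounts to giving the common endpoint the value $\min(S(0),S(1))$. Remark 2 discusses what happens without the identification.

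We unroll the circle. Let $s:\mathbb R\to\mathbb R$ be the $N$-periodic function with $s=S\circ\gamma^{-1}$ on $(0,N)$ and $s(0)=\min(S(0),S(1))$. Since $f(0)=f(N)$,

$$\|s-f\|_\infty\le\|W\|_\infty .$$

Call a *signal* any bounded $N$-periodic function $g:\mathbb R\to\mathbb R$ with closed sublevel sets. Both $f$ and $s$ are signals. For $c<\sup g$, the components of $\{g\le c\}$ are compact intervals of length less than $N$.

Say that $y$ is *$g$-lower* than $x$, and write $y\prec_g x$, if $g(y)<g(x)$, or if $g(y)=g(x)$ and $y<x$. Every compact interval has a unique $g$-lowest point, namely the leftmost minimizer of $g$. The *death* of $x$ is the height one must climb to reach a lower point:

$$d_g(x)=\inf_{y\prec_g x}\ \sup_{[x,y]}g,$$

where $[x,y]$ is the segment joining $x$ and $y$. Since $x-N\prec_g x$, we have $g(x)\le d_g(x)\le\sup g$. The *persistence diagram* is the counting measure

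$$\mu_g^N(E)=\#\{x\in[0,N)\mid (g(x),d_g(x))\in E\},\qquad E\subset\{(b,d)\mid b<d\}.$$

We write $\mu_S=\mu_s^N$ and $\mu_{f\circ\gamma}=\mu_f^N$. The diagram of one period is $\mu_f=\mu_f^1$. The construction depends on time only through its order, so $\mu_S$ can be computed without knowing $\gamma$.

**Lemma 1.** *Let $g,h$ be signals, $\eta=\|g-h\|_\infty$ and $c<\sup g$. Let $V$ be a component of $\{g\le c\}$, and let $y$ be its $h$-lowest point. Then*

- *(i) $|h(y)-\min_V g|\le\eta$;*
- *(ii) $d_h(y)\ge c-\eta$;*
- *(iii) $d_h(z)\le c+\eta$ for every $z\in V\setminus\{y\}$.*

*Proof.* Item (i) holds because $h(y)=\min_V h$. A point $h$-lower than $y$ lies outside $V$, so the segment joining it to $y$ contains a point where $g>c$. This gives (ii). For (iii), note that $y\prec_h z$ and that $h\le c+\eta$ on $[z,y]\subset V$. ∎

**Remark 1.** The measure $\mu^N_g$ is the usual diagram. For $b<c<\sup g$, let $\beta(b,c)$ be the number of components of $\{g\le c\}$ in $\mathbb R/N\mathbb Z$ that meet $\{g\le b\}$. It is finite for $g=f$ and $g=s$, by uniform continuity of $f$ and $S$. Represent each component by its lowest point. Lemma 1 with $h=g$ gives

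$$\mu_g^N\big((-\infty,b]\times(c,\infty)\big)\le\beta(b,c)\le\mu_g^N\big((-\infty,b]\times[c,\infty)\big),$$

with equality unless $c$ is one of the countably many death values. These quadrant counts, together with the absence of deaths above $\sup g$, characterize the usual diagram.

**Proposition 2.** $\mu_{f\circ\gamma}=N\mu_f$.

*Proof.* Translation by $1$ preserves $f$ and $\prec_f$. Hence $x\mapsto(f(x),d_f(x))$ is one-periodic. ∎

## 3 Estimation of $N$ without noise

Let $K\ge1$ be the number of local minima of $f$ in $[0,1)$. Being finite in number, they are strict, so they are exactly the points of $[0,1)$ where $d_f>f$. Thus $\mu_f$ has total mass $K$. Let $P$ be its support, and set

$$N(f)=\gcd\{\mu_f(\{p\})\mid p\in P\}.$$

Define $N(f\circ\gamma)$ in the same way from $\mu_{f\circ\gamma}$. Proposition 2 gives

$$N(f\circ\gamma)=N\cdot N(f).$$

From now on, distances in $\mathbb R^2$ are taken in the supremum norm, and $B(q,r)$ is the closed ball of center $q$ and radius $r$. The distance from $(b,d)$ to the diagonal $\Delta$ is $(d-b)/2$. We write $\Delta_r$ for the set of points within distance $r$ of $\Delta$.

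**Definition 1** (BCMR). The function $f$ is *non-degenerate* if $N(f)=1$. Its *separation* $\delta>0$ is the smallest distance between two distinct points of $P$, or between a point of $P$ and $\Delta$.

## 4 Estimation of $N$ with noise

Noise splits a multiple point of the diagram into a cluster. The estimator of BCMR therefore counts points in balls:

$$\hat N(S,\tau)=\gcd\{\mu_S(B(q,\tau))\mid q\in\operatorname{supp}(\mu_S)\setminus\Delta_\tau\}.$$

**Proposition 3 (main result).** *Suppose that $\|W\|_\infty<\epsilon$ and $2\epsilon<\tau<\delta-2\epsilon$. Then*

$$\hat N(S,\tau)=N(f\circ\gamma)=N\cdot N(f).$$

*In particular, $\hat N(S,\tau)=N$ if $f$ is non-degenerate.*

The condition $2\epsilon<\tau<\delta/3$ of BCMR implies ours, since it gives $\tau+2\epsilon<2\delta/3$. The proof rests on the following lemma.

**Lemma 4 (box lemma).** *Let $g,h$ be signals with $\|g-h\|_\infty<\epsilon$. Let $r\ge0$, and let $q=(b,d)$ satisfy $d-b>2(r+\epsilon)$. Then*

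$$\mu_g^N(B(q,r))\le\mu_h^N(B(q,r+\epsilon)).$$

*Proof (Lemma 4).* We must compare, modulo $N$, the sets

$$A=\{x\mid (g(x),d_g(x))\in B(q,r)\},\qquad A'=\{y\mid (h(y),d_h(y))\in B(q,r+\epsilon)\}.$$

Put $\rho=r+\epsilon-\|g-h\|_\infty$, so that $r<\rho\le r+\epsilon$. We may assume that $A\neq\emptyset$, and then $b+r<d-\rho<\sup g$.

Call *valley* a component $V$ of $\{g\le d-\rho\}$ with $\min_V g\le b+r$, and let $y_V$ be its $h$-lowest point. By Lemma 1(i) and (ii), every valley satisfies

$$h(y_V)\le b+r+\epsilon\qquad\text{and}\qquad d_h(y_V)\ge d-r-\epsilon. \tag{1}$$

Each $x\in A$ lies in a valley. Since $d_g(x)>d-\rho$, it is the $g$-lowest point of that valley, by Lemma 1(iii) with $h=g$. Distinct points of $A$ therefore lie in distinct valleys, which we call *marked*. On a marked valley, $g\ge b-r$, so

$$h(y_V)\ge b-r-\epsilon. \tag{2}$$

The last condition for membership in $A'$ is

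$$d_h(y_V)\le d+r+\epsilon. \tag{3}$$

If $d+\rho\ge\sup g$, then (3) always holds, because $d_h\le\sup h\le d+r+\epsilon$. Every marked valley then contains a point of $A'$, and we are done.

Otherwise, let $J$ be a component of $\{g\le d+\rho\}$, and let $V_1,\dots,V_k$ be distinct marked valleys in $J$, with $k\ge1$. The $g$-lowest point $x_0$ of $J$ satisfies $g(x_0)\le b+r$, so it is the $g$-lowest point of a valley $V_0\subset J$. This valley is not marked, because $d_g(x_0)\ge d+\rho>d+r$ by Lemma 1(ii) with $h=g$.

*Among the $k+1$ points $y_{V_0},\dots,y_{V_k}$, discard the $h$-lowest.* The remaining $k$ points satisfy (1). They satisfy (2), since only $y_{V_0}$ can violate it, and in that case it is the point discarded. They satisfy (3) by Lemma 1(iii), since none of them is the $h$-lowest point of $J$.

Hence $|A'\cap J|\ge|A\cap J|$. Summing over the components $J$ modulo $N$ proves the lemma. ∎

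*Proof (Proposition 3).* Lemma 4 applies to $f$ and $s$ in either order. Their diagrams over $[0,N)$ are $N\mu_f$ and $\mu_S$. Taking $r=0$ gives

$$\operatorname{supp}(\mu_S)\setminus\Delta_\epsilon\ \subset\ \bigcup_{p\in P}B(p,\epsilon). \tag{4}$$

Let $p\in P$ and $q\in B(p,\epsilon)$. The distance from $q$ to $\Delta$, and to any point of $P\setminus\{p\}$, is at least $\delta-\epsilon>\tau+\epsilon$. Moreover, $B(p,\epsilon)\subset B(q,\tau)$. Two more applications of Lemma 4 give

$$N\mu_f(\{p\})\le\mu_S(B(p,\epsilon))\le\mu_S(B(q,\tau))\le N\mu_f(B(q,\tau+\epsilon))=N\mu_f(\{p\}), \tag{5}$$

so all these numbers are equal.

By (4) and (5), each count in the definition of $\hat N(S,\tau)$ equals $N\mu_f(\{p\})$ for some $p\in P$. Every $p$ occurs, because $B(p,\epsilon)$ has positive $\mu_S$-mass and is disjoint from $\Delta_\tau$. The greatest common divisor is therefore $N\cdot N(f)$. ∎

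Since $2\epsilon<\tau$, the chain (5) is also valid if the estimator uses open balls.

**Remark 2.** The endpoints must be identified in order to recover $N$. For $f(x)=\sin(2\pi x)$ and $W=0$, the diagram on the interval consists of $N$ copies of $(-1,1)$ and one copy of $(0,1)$, so the estimator returns $1$ for $\tau<1/3$. Only Proposition 2 fails there. Lemmas 1 and 4 hold on a compact interval with the same proofs, once the lowest point is assigned the death $\max g$. They give $\hat N(S,\tau)=N(f\circ\gamma)$ for interval diagrams too, with $\delta$ the separation of the interval diagram of $f\circ\gamma$.

We also recover the guarantee for Gaussian noise (BCMR, Proposition 7). The computation is in Appendix A.

**Proposition 5.** *Let $f$ be non-degenerate, and let $W$ be a continuous, centered, stationary Gaussian process with covariance $\Gamma(t)=\sigma^2\exp(-t^2/(2l^2))$. For $0<\tau\le\delta/2$,*

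$$\mathbb P(\hat N(S,\tau)\ne N)\le\frac{1}{\pi l^2}e^{-\kappa^2/2}+2\phi(-\kappa),$$

*where $\kappa=\tau/(2\sigma)$ and $\phi$ is the standard normal distribution function.*

## 5 Construction of an odometric sequence

For Problem 2, consider the minima of $S$ with persistence greater than $\tau$, the times $0$ and $1$ being identified:

$$\hat{\mathcal C}_\tau=\{\gamma^{-1}(y)\mid y\in[0,N),\ d_s(y)-s(y)>\tau\}.$$

Let $(x_i)_{i\in\mathbb Z}$ be the local minima of $f$ in increasing order, so that $x_{i+K}=x_i+1$. With the convention $\inf\emptyset=\infty$, define the non-decreasing function

$$R(\nu)=\sup_i\ \inf\{r>0\mid \min(f(x_i-r),f(x_i+r))>f(x_i)+\nu\}.$$

The next statement contains Proposition 8 of BCMR. As in their proof, we minimize the observation near each minimum of $f$.

**Proposition 6.** *Suppose that $\|W\|_\infty<\epsilon$ and $2\epsilon<\tau<\delta-2\epsilon$. Then $\hat{\mathcal C}_\tau$ has exactly $NK$ elements $\hat t_1<\dots<\hat t_{NK}$. For all integers $j,m$ with $1\le j\le j+mK\le NK$,*

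$$|\gamma(\hat t_{j+mK})-\gamma(\hat t_j)-m|\le2R(4\epsilon)\le2R(\tau+2\epsilon).$$

*Proof.* The balls $B(p,\epsilon)$, $p\in P$, are disjoint and avoid $\Delta_\tau$. By (4) and (5), exactly $NK$ points $y\in[0,N)$ satisfy $d_s(y)-s(y)>2\epsilon$, and all of them have persistence greater than $2\tau$. They form the set $\gamma(\hat{\mathcal C}_\tau)$.

Let $V_i$ be the component of $x_i$ in $\{f\le f(x_i)+4\epsilon\}$. Since $f(x_i)+4\epsilon<f(x_i)+2\delta\le d_f(x_i)$, this interval is compact and $x_i$ is its $f$-lowest point. The $V_i$ are pairwise disjoint: if $V_j$ met $V_i$ with $x_j\prec_f x_i$, we would have $x_j\in V_j\subset V_i$, a contradiction.

Let $y_i$ be the $s$-lowest point of $V_i$. The sequence $(y_i)$ is increasing, and $y_{i+NK}=y_i+N$. Lemma 1(i) and (ii) give $d_s(y_i)-s(y_i)>2\epsilon$. Thus $\gamma(\hat{\mathcal C}_\tau)$ consists of the $NK$ consecutive terms $y_i$ that lie in $[0,N)$.

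Finally, $|y_i-x_i|\le R(4\epsilon)$ because $y_i\in V_i$. As $x_{i+mK}-x_i=m$, the triangle inequality concludes the proof. ∎

## 6 Conclusion and perspectives

The correctness of the estimator comes from two facts about intervals: deaths are periodic on the line, and $k+1$ valleys that merge below a given level produce $k$ deaths, whichever valley the noise makes deepest. A valid scale $\tau$ exists as soon as $\|W\|_\infty<\delta/4$, compared with $\delta/6$ in the original statement.

The counting argument is specific to degree zero. Like the original result, it requires an integer number of periods, and it does not address the boundary points created by an incomplete period.

## Appendix A. Proof of Proposition 5

Adding a constant to $W$ translates the diagram along $\Delta$ and leaves $\hat N$ unchanged. If $\max W-\min W<\tau$, we may therefore assume that $\|W\|_\infty<\epsilon<\tau/2$ for some $\epsilon$. Then $\tau+2\epsilon<\delta$, and Proposition 3 applies. It remains to bound

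$$\alpha=\mathbb P(\max W-\min W\ge\tau).$$

Like BCMR, we use the Rice bound (Azaïs and Wschebor, 2009, Proposition 4.1), applied to $X$ and $-X$. If $X$ is a centered stationary Gaussian process with $C^1$ paths, unit variance and $\operatorname{Var}(X'_t)=\lambda^2$, where $\lambda>0$, then for $u>0$,

$$\mathbb P\Big(\max_{[0,1]}|X|\ge u\Big)\le\frac{\lambda}{\pi}e^{-u^2/2}+2\phi(-u). \tag{6}$$

The paths of $W$ are almost surely smooth. Taking $X=W/\sigma$, $\lambda=1/l$ and $u=\kappa$ gives

$$\alpha\le\frac1{\pi l}e^{-\kappa^2/2}+2\phi(-\kappa),$$

which proves the claim for $l\le1$. This is the argument of BCMR. It yields the factor $1/l$ rather than the stated $1/l^2$, so the case $l>1$ needs a further step.

For $l>1$, use $\max W-\min W\le\max|W'|$, and apply (6) to $X=lW'/\sigma$ with $\lambda=\sqrt3/l$ and $u=2l\kappa$. Set $a=e^{-\kappa^2/2}/(\pi l^2)$ and $\theta=e^{(\kappa^2-u^2)/2}\le1$. Then

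$$\alpha\le\sqrt3\,l\theta a+2\phi(-u)\le a+(2l-1)\theta a+2\phi(-u).$$

We may assume that $a\le2\phi(\kappa)-1$, since otherwise the claimed bound exceeds $1$. The substitution $y=\kappa+(2l-1)x$ maps $[0,\kappa]$ onto $[\kappa,u]$. Along it, $y^2-x^2$ is increasing, and hence at most $u^2-\kappa^2$. Therefore

$$2\phi(u)-2\phi(\kappa)\ge(2l-1)\,\theta\,(2\phi(\kappa)-1)\ge(2l-1)\theta a.$$

The last two displays give $\alpha\le a+2\phi(-\kappa)$. ∎
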